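# A Sharp Hölder Threshold for Hyperfinite Score-Based Generative Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnan recently formulated score-based diffusion models on a hyperfinite grid. His generative convergence theorem requires a diffusion coefficient with more than two spatial derivatives and an $S$-continuous learned score. We show that the sampler reproduces the data law as soon as the noise is $\alpha$-Hölder in space for some $\alpha>1/2$. The drift need only be locally bounded, no regularity in time is required, and the learned score may be any internal function with infinitesimal excess risk. In this range the reversed diffusion need not be a semimartingale, so generation succeeds even when no reverse-time Itô equation exists.

Under uniform bounds on the coefficients, the discretization error in total variation is at most $\delta t^{\alpha-1/2-\epsilon}$ at positive noise levels, uniformly over all data laws. For data with a Hölder log-density it is $O(\delta t^{\alpha-1/2})$ on the whole timeline, and this order is attained. At $\alpha=1/2$ convergence fails, even with the exact score or the exact backward mean.

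## 1. Introduction

Nonstandard Analysis (NSA) represents a diffusion as the standard part of a random walk with an infinitesimal time step [1, 3, 16]. Such a walk can always be run backwards by Bayes' rule. Reversing the limiting diffusion is more delicate. The reverse-time stochastic differential equation (SDE) of Anderson [2] has drift $-b+a\nabla\log p_t+\operatorname{div}a$. It has been justified for Lipschitz coefficients under integrability conditions on the density [15, 22], and for singular drifts under a finite entropy condition [6]. In all these results the reversed process is a semimartingale.

Score-based models [27] simulate this SDE with a learned score. For additive Gaussian noise and very general data, an $L^2$-accurate score is known to suffice, with polynomial rates [4, 8, 19, 20]. State-dependent noise is covered by the frameworks of [5, 24, 29], which assume regular coefficients or densities and start from the reverse SDE or its generator.

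Krishnan [18] moved the construction to a hyperfinite grid. His Generative Convergence theorem [18, Theorem 4.3] states that the sampler reproduces the data law when $\sigma\in C^{\alpha/2,2+\alpha}$, $b\in C^{\alpha/2,1+\alpha}$, the learned score is $S$-continuous, and the denoising score matching (DSM) objective is infinitesimal. It gives no rate.

The present paper determines the Hölder regularity that this conclusion needs. To our knowledge, it gives the first convergence theorem for a drift–diffusion score-based sampler in a regime where the reverse Itô SDE can fail to exist.

### 1.1 Summary of results

Write $h$ and $\delta=\sqrt h$ for the time and space steps, called $\delta t$ and $\delta x$ in [18]. The forward walk has drift $b$, diffusion matrix $a$, and a noise distribution that is $\alpha$-Hölder in space. The sampler is a grid walk with diffusion matrix $a$ and the drift of [18],
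$$\hat\beta=-b+a\,s_\theta+\operatorname{div}a,$$
where derivatives are forward differences. Let $1/2<\alpha<1$.

1. **Backward Mean without a Reverse SDE:** The backward mean identity holds up to the grid divergence of a field of size $\delta^\alpha$ and a remainder of size $\delta^{2\alpha-1}$ (Theorem 3.4). For every such $\alpha$, the reversed diffusion can fail to be a semimartingale (Proposition 3.5).

2. **Generative Convergence:** If the excess DSM risk is infinitesimal, the sampler's marginals at appreciable noise levels are infinitely close to the forward marginals in internal total variation. Its standard part has the law of the reversed diffusion and ends in the data law (Theorem 4.4).

3. **Rate:** Under uniform bounds, the total variation error at an appreciable noise level is at most the initialization error plus $C\sqrt{\text{excess risk}}+C\delta^{2\alpha-1-\epsilon}$, for every data law. For data with a Hölder log-density, neither $\epsilon$ nor early stopping is needed (Theorem 5.1).

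4. **Sharpness:** The order $\delta^{2\alpha-1}$ is attained, and convergence fails at $\alpha=1/2$ (Theorem 6.1). Using the exact backward mean as the drift does not remove the failure (Theorem 6.2).

### 1.2 Broader outlook

**Distributional drifts.** Our reverse drift has regularity $\alpha-1$. Thus $\alpha>1/2$ corresponds to the Young regime for SDEs with distributional drift [11, 30], below which additional structure is used to define solutions [9]. Euler schemes for such SDEs are studied in [7, 10, 14], with additive noise and a prescribed drift that is regularized before use. Here the noise is multiplicative and lattice-valued. The drift is determined by an arbitrary data law and is known only in mean square.

**Origin of the methods.** Freezing the coefficients of a Markov chain follows [17]; see also the discrete Schauder theory of [13]. Lemma 2.3 is a grid form of Young's product estimate. Lemma 3.3 uses blow-up and a Liouville theorem in the manner of [26]. Lemma 4.3 combines the Girsanov argument of [8] with the bad-set argument of [19].

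Section 2 introduces the model and the grid estimates, which are proved in Appendix A. Section 3 treats the forward and reverse evolutions. Sections 4, 5 and 6 prove convergence, the rate and sharpness.

## 2. Hyperfinite grid dynamics with rough coefficients

### 2.1 The forward walk

Fix an infinite $N\in{}^*\mathbb N$ and put $h=1/N$, $\delta=\sqrt h$, $\mathbb T=\{0,h,\dots,1\}$ and $\mathbb G=\delta\,{}^*\mathbb Z^d$. All grid objects are internal, and densities are taken with respect to $\delta^d$ times counting measure. The letters $c,C$ and the symbol $O(\cdot)$ refer to standard positive constants. We write $\mathrm{TV}(U,U')$ for the total variation distance between the internal laws of $U$ and $U'$. Except in Section 6, $\alpha\in(1/2,1)$ is standard.

Let $T_vf(x)=f(x+\delta v)$, $\nabla_j=(T_{e_j}-1)/\delta$ and $\operatorname{div}A=\sum_j\nabla_jA_j$. We use the product rule and Newton's formula:
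$$\nabla_j(fg)=f\,\nabla_jg+(T_{e_j}g)\nabla_jf,\qquad T_v=\sum_{|k|<m}\binom vk(\delta\nabla)^k+\delta^m\mathcal D^m.\tag{2.1}$$
Here $\mathcal D^m$ denotes a finite linear combination of shifted $m$th-order grid derivatives, with coefficients depending on $v$ but not on $\delta$. Newton's formula follows by expanding $T_v=\prod_j(1+\delta\nabla_j)^{v_j}$ in the ring of Laurent polynomials in the shifts.

Fix a standard finite symmetric set $\mathcal V\subset\mathbb Z^d$ containing $0,\pm e_1,\dots,\pm e_d$. A *kernel* is a family of probability vectors $(K_t^v(x))_{v\in\mathcal V}$, where $K_t^v(x)$ is the probability of a jump from $x$ to $x+\delta v$. Densities evolve by
$$f_{t+h}=K_t^*f_t:=\sum_vT_{-v}(K_t^vf_t).$$

**Definition 2.1 (Noise Kernel).** A kernel $\kappa$ is a *noise kernel* if $\sum_vv\kappa^v=0$ and, on each ball of standard radius about the origin, there is a standard $M$ such that for all $t$
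$$|\kappa_t^v(x)-\kappa_t^v(y)|\le M|x-y|^\alpha\quad(v\in\mathcal V),\qquad\kappa_t^v\ge1/M\quad(v=0,\pm e_j).$$
It is *uniform* if one $M$ serves on all of $\mathbb G$.

**Assumption 2.2 (Forward Walk).** The walk $X$ has initial law $q$ and kernel $K$, and:

(i) $K=\kappa+\delta\chi$, where $\kappa$ is a noise kernel and $\chi$ is limited at limited points;

(ii) $\max_t|X_t|$ is limited almost surely.

The diffusion matrix and drift are $a=\sum_vvv^\top\kappa^v$ and $b=\sum_vv\chi^v$. We write $p_t$ for the density of $X_t$, and $P_t(\cdot|x_0)$ for its density given $X_0=x_0$. We call the walk *uniform* if (i) holds with $\kappa$ uniform and $|\chi|\le M$; this notion does not include (ii).

Condition (ii) holds when $X_0$ is limited almost surely and $b$ has linear growth. Under Assumption 2.2, $X$ is almost surely $S$-continuous, since its martingale part has increments $O(\delta)$ and its drift is limited along limited paths.

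To *localize* a grid function is to compose it with the nearest-point projection onto a grid cube of standard size. This turns a walk satisfying (i) into a uniform one and changes nothing inside the cube.

*Remark.* After a dilation of space, every bounded, uniformly elliptic, $\alpha$-Hölder matrix field comes from a noise kernel. This follows from the decomposition of positive matrices into terms $vv^\top$ [23] and a partition of unity. In [18] only two moments of the walk are prescribed. However, the grid proof of the backward mean identity there differentiates individual transition probabilities, and the DSM objective needs positivity at neighbouring sites. Definition 2.1 imposes explicit conditions of these two kinds.

### 2.2 Grid norms and basic estimates

Lemma 2.3 and Propositions 2.4 and 2.5 concern any real mesh $0<\delta\le1$. Their constants depend only on $d,\mathcal V,\alpha,\gamma,M$, so they transfer to the hyperfinite grid.

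A *weight* is a function $W>0$ with $W(x)\le Me^{M|x-y|}W(y)$. For $0<\gamma<1$ put
$$|f|_W=\sup\frac{|f|}W,\qquad\|f\|_{\gamma,W}=|f|_W+\sup_{0<|x-y|\le1}\frac{|f(x)-f(y)|}{W(x)|x-y|^\gamma},$$
$$N_\ell(f)=\inf\{|A|_W+\ell|B|_W:f=\operatorname{div}A+B\},\qquad\|f\|_{\gamma-1,W}=\sup_{\delta\le\ell\le1}\ell^{-\gamma}N_\ell(f).$$
We omit $W$ when $W=1$, and write $[f]_\gamma$ for the unweighted Hölder seminorm. Then
$$c\,\delta^{1-\gamma}|f|_W\le\|f\|_{\gamma-1,W}\le|f|_W,\qquad\|\nabla f\|_{\gamma-1}\le C[f]_\gamma.\tag{2.2}$$
For the last inequality, split $f$ into its average over cubes of half-side $\ell$ and the remainder.

A field is *negligible* if it equals $\operatorname{div}A+B$ with $A=O(\delta^\alpha)$ and $B=O(\delta^{2\alpha-1})$. We write $f\equiv g$ when $f-g$ is negligible. Negligible fields are bounded in $\|\cdot\|_{\alpha-1}$. By (2.1), they remain negligible after multiplication by a function bounded in $\|\cdot\|_\alpha$.

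Let $\mathcal K(M)$ be the class of kernels $K=\kappa+\delta\zeta$ in which $\kappa$ is a uniform noise kernel with constant $M$ and $\|\zeta_t^v\|_{\alpha-1}\le M$. Such a kernel has diffusion matrix $\sum_vvv^\top\kappa^v$ and drift $\sum_vv\zeta^v$. We write $G^x_{s,t}$ for the evolution from time $s$ to time $t$ under the frozen kernels $\kappa_r(x)$.

To *zoom* by $\ell\in[\delta,1]$ is to measure space in units of $\ell$ and time in units of $\ell^2$. The mesh becomes $\delta/\ell$, the field $\zeta$ becomes $\ell\zeta$, and $\mathcal K(M)$ is preserved.

**Lemma 2.3 (Grid Product Estimate).** If $\|\zeta\|_{\alpha-1}\le M$, $\alpha+\gamma\ne1$ and $\delta\le\ell\le1$, then
$$N_\ell(\zeta f)\le C\ell^\alpha|f|_W+C\ell\max(\ell^{\alpha+\gamma-1},\delta^{\alpha+\gamma-1})\|f\|_{\gamma,W}.$$
In particular, $\|\zeta f\|_{\alpha-1,W}\le C\|f\|_{\alpha,W}$.

**Proposition 2.4 (Grid Schauder Estimate).** Let $K\in\mathcal K(M)$ and suppose that
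$$f_{t+h}=K_t^*f_t+h(\operatorname{div}F_t+H_t)$$
on the time interval $[0,1]$. Let either $\gamma=\alpha$, or $0<\gamma<\alpha$ and $\zeta=0$. Put $D=\|f_0\|_{\gamma,W}+\sup_t(\|F_t\|_{\gamma-1,W}+|H_t|_W)$. Then
$$\|f_t\|_{\gamma,W}\le CD,\qquad|f_t-f_s|_W\le CD|t-s|^{\gamma/2}.\tag{2.3}$$
If $F=H=0$ and $\gamma=\alpha$, then also
$$|f_t(x)-G^x_{0,t}f_0(x)|\le CW(x)\big(t^{\alpha/2}|f_0|_W+t^\alpha\|f_0\|_{\alpha,W}\big).\tag{2.4}$$

**Proposition 2.5 (Comparison of Walks).** Let $K,K'\in\mathcal K(M)$ have the same diffusion matrix, and let their drifts differ by a negligible field with constants at most $M$. Their evolutions from a common $f_0$ satisfy
$$|f_t-f_t'|_W\le C\delta^{2\alpha-1}\|f_0\|_{\alpha,W}\qquad(t\le1).$$

**Corollary 2.6.** Let $\delta\approx0$, $K\in\mathcal K(M)$ and $[\log w_0]_\alpha\le M$. The evolution of $w_0$ satisfies $cw_0\le w_t\le Cw_0$ and $[\log w_t]_\alpha\le C$.

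*Proof.* Take $W=w_0$. By (2.3), over any time interval shorter than some standard $t_0>0$, the function $W$ evolves into a function between $W/2$ and $2W$. The evolution preserves order, so this can be iterated. The Hölder bound in (2.3) then gives the second claim. ∎

## 3. Forward and reverse evolution on the grid

### 3.1 Forward density analysis

For $z=(t,x)$ and $z'=(s,y)$ put $|z-z'|=\max(|x-y|,|t-s|^{1/2})$. Let $\mathcal C_r(z)$ be the set of grid points $z'$ with $s\le t$ and $|z-z'|\le r$. A *solution in* $\mathcal C_r(z)$ satisfies $f_{s+h}(y)=K_s^*f_s(y)$ whenever all points involved lie in this cylinder.

**Lemma 3.1 (Interior Estimates).** Let $K$ be the kernel of a uniform walk, and let $f$ be a solution in $\mathcal C_r(z)$, where $z=(t,x)$ and $r\le1$. Then

(a) $|f(z')-f(z)|\le C(|z-z'|/r)^\alpha\max_{\mathcal C_r(z)}|f|$ for $z'\in\mathcal C_r(z)$;

(b) $|f(z)|\le Cr^{-d}\max_{t-r^2\le s\le t}\|f_s\|_{L^1(B(x,r))}$.

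*Proof.* Both claims are trivial when $\delta/r$ exceeds a fixed constant. Otherwise we zoom so that $r=1$.

**1. Cutoff.** Normalize $\max|f|=1$. Take a smooth $\psi$ that equals $1$ on $\mathcal C_{1/4}(z)$ and vanishes outside $\mathcal C_{1/2}(z)$ for times up to $t$. Then
$$\psi_{s+h}f_{s+h}-K_s^*(\psi_sf_s)=\sum_vT_{-v}g^v,\qquad g^v=K_s^vf_s\,(T_v\psi_{s+h}-\psi_s).$$
Here $g^v=O(\delta)$. Since the drift is bounded, $\sum_vg^v=O(h)$. By (2.1), the right side is $h(\operatorname{div}F+H)$ with $F,H$ bounded. Proposition 2.4 gives (a) on $\mathcal C_{1/4}(z)$, and elsewhere (a) is trivial.

**2. Choice of a point.** Let $z'\in\mathcal C_1(z)$ maximize $(1-|z-z'|)^d|f(z')|$, and put $\ell=(1-|z-z'|)/2$. We may assume that the maximum is positive. Then $|f|\le2^d|f(z')|$ on $\mathcal C_\ell(z')$. By (a), $|f|\ge|f(z')|/2$ on a spatial ball of radius $c\ell$ about $z'$. This ball has grid volume at least $c\ell^d$. Hence $|f(z)|\le(2\ell)^d|f(z')|$ is bounded as in (b). ∎

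**Theorem 3.2 (Forward Density Bounds).** Under Assumption 2.2, let $\tau$ be appreciable and $L$ standard. For $t\ge\tau$ and $|x|,|y|\le L$,
$$c\le p_t(x)\le C,\qquad|p_t(x)-p_t(y)|\le C|x-y|^\alpha.$$
Moreover, $P_t(x|x_0)\le C$ for all $x_0\in\mathbb G$.

*Proof.* **1. Upper bounds.** Apply Lemma 3.1 with a localized kernel $\bar K$. All the densities involved have mass one.

**2. Spreading of positivity.** Fix a standard bounded region. We claim that the following holds for all small standard $\ell$, all $x$ in the region and all $r\in[\ell^2,2\ell^2]$: if $p_s\ge m$ on $B(x,2\ell)$, then $p_{s+r}\ge cm$ on $B(x,4\ell)$.

Take a $1/\ell$-Lipschitz function $f_s$ between the indicators of $B(x,\ell)$ and $B(x,2\ell)$. Let $f$ and $\bar f$ be its evolutions under $K$ and $\bar K$, and let $y\in B(x,4\ell)$. The central limit theorem gives $G^y_{s,s+r}f_s(y)\ge2c$, with $c$ independent of $\ell$. Hence $\bar f_{s+r}(y)\ge2c-C\ell^\alpha$ by (2.4).

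Extend $f-\bar f$ by zero to earlier times. If the localizing cube is large enough, this is a solution for $\bar K$ in $\mathcal C_1(s+r,y)$, with $L^1$ norm $O(\ell^d)$. By Lemma 3.1(b), $f_{s+r}(y)\ge2c-C\ell^\alpha-C\ell^d\ge c$. The claim follows because $p\ge mf$.

**3. Chaining.** Let $t\ge\tau$, let $y$ be limited, and take $t'\approx t/2$. Since $X_{t'}$ is limited almost surely, $p_{t'}$ is appreciable at some limited point, and hence on a ball of standard radius. Step 2 can be applied at least $c\ell^{-2}$ times between $t'$ and $t$, moving the centre by up to $2\ell$ each time. For small standard $\ell$ we reach $y$, so $p_t(y)$ is appreciable. The minimum over the hyperfinite set in the statement is attained, which proves the lower bound. ∎

For the rate we also need relative bounds where the density is infinitesimal.

**Lemma 3.3 (Flatness of Positive Solutions).** Let $K$ be the kernel of a uniform walk, and let $f>0$ be a solution in $\mathcal C_{r_0}(z)$, with $r_0\le1$ appreciable. Suppose that $\max f\le\delta^{-m}\min f$ there, for a standard $m$. Let $\ell=\delta^\epsilon$ with $\epsilon\in(0,1)$ standard. Then for $z'\in\mathcal C_\ell(z)$,
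$$\frac{f(z')}{f(z)}\approx1,\qquad\Big|\frac{f(z')}{f(z)}-1\Big|\le C\Big(\frac{|z-z'|}\ell\Big)^\alpha,$$
where $C$ depends only on $d,\mathcal V,\alpha,M$.

*Proof.* **1. Choice of scale.** Let $S(r)=\max_{\mathcal C_r(z)}f$ and fix a standard $n>m/\epsilon$. Among the radii $r=2^k\ell\le r_0$ with $k\ge0$, choose one maximizing $r^{-n}S(r)$. Comparison with $k=0$ gives $r^n\le\ell^n\delta^{-m}\approx0$.

Move $z$ to the origin, zoom by $r$, and put $u=f/S(r)$. Then $\max_{\mathcal C_1}u=1$, and $u\le2^{kn}$ on $\mathcal C_{2^k}$ for every standard $k$. By Lemma 3.1(a), $u$ is $S$-continuous.

**2. The standard part.** After zooming, the mesh, the drift and the Hölder constant of $\kappa$ are infinitesimal. Test the equation against standard smooth functions of compact support. This shows that $\bar u={}^\circ u$ is a weak solution on $(-\infty,0]\times\mathbb R^d$ of
$$\partial_t\bar u=\tfrac12\sum_{i,j}\bar a_{ij}(t)\,\partial_i\partial_j\bar u.$$
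Here $\bar a$ is bounded, measurable and uniformly elliptic. It is the derivative of the standard part of the time integral of $a$ at the spatial origin. The function $\bar u$ is continuous, nonnegative and of polynomial growth.

**3. Liouville argument.** By the Fourier transform, $\bar u(t,y)=\mathbb E\,\bar u(s,y+Z)$ for $s<t$, where $Z$ is centred Gaussian with covariance $\Sigma=\int_s^t\bar a$. Differentiating the Gaussian density and using Hölder's inequality gives
$$|\partial_y\bar u(t,y)|\le\bar u(t,y)^{1-\frac1{2n}}\Big(\mathbb E\,|\Sigma^{-1}Z|^{2n}\bar u(s,y+Z)\Big)^{\frac1{2n}}=O(|s|^{-1/4})$$
as $s\to-\infty$. So $\bar u$ is constant, and the constant is $1$. Since $r\ge\ell$, the first claim follows. Lemma 3.1(a) then gives the second. ∎

### 3.2 The backward mean

Let $\nu$ be a noise kernel with $\sum_vvv^\top\nu^v=a$, for example $\nu^v=\kappa^{-v}$. For a grid function $\phi=\phi_t$ define
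$$R[\phi]^v=\frac{T_v(K^{-v}e^\phi)}{K^*e^\phi},\qquad\beta[\phi]=-b+a\nabla\phi+\operatorname{div}a,\qquad Q[\phi]^v=\nu^v\big(1+\delta\,v^\top a^{-1}\beta[\phi]\big),$$
where $(\operatorname{div}a)_i=\sum_j\nabla_ja_{ij}$. The kernel $R[\phi]$ carries $K^*e^\phi$ back to $e^\phi$. In particular, $R[\log p_t]$ is the law of the backward step from $X_{t+h}$ to $X_t$. Both $R[\phi]$ and $Q[\phi]$ are unchanged by zooming.

**Theorem 3.4 (Weak Backward Mean Identity).** Let $\delta\approx0$, let the walk and $\nu$ be uniform, and let $[\phi_t]_\alpha\le M$. Then $R[\phi]$ and $Q[\phi]$ belong to $\mathcal K(C)$ and have diffusion matrix $a$. The drift of $Q[\phi]$ is $\beta[\phi]$, and that of $R[\phi]$ satisfies
$$\delta^{-1}\sum_vv\,R[\phi]^v\equiv\beta[\phi].$$

*Proof.* **1. The tilted kernel.** By (2.2) and Lemma 2.3, both $\beta[\phi]$ and $\nu^vv^\top a^{-1}\beta[\phi]$ are bounded in $\|\cdot\|_{\alpha-1}$. Also $\delta\beta[\phi]=O(\delta^\alpha)$, so $Q[\phi]\ge0$. Its mass and drift follow from the first two moments of $\nu$.

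**2. Expansion of the flux.** Write $e^{-\phi}T_v(K^{-v}e^\phi)=\kappa^{-v}+\delta\eta^v$. Since $\kappa$ and $\phi$ change by $O(\delta^\alpha)$ in one step,
$$\eta^v=T_v\chi^{-v}+\frac{T_v-1}\delta\kappa^{-v}+\kappa^{-v}\frac{T_v-1}\delta\phi+O(\delta^{2\alpha-1}).$$
If $[f]_\alpha\le C$, then $\delta^{-1}(T_v-1)f-v\cdot\nabla f=\delta\mathcal D^2f$ is negligible. So is $(T_v-1)\chi^{-v}=\delta\mathcal D^1\chi^{-v}$. Therefore
$$\eta^v\equiv\chi^{-v}+v\cdot\nabla\kappa^{-v}+\kappa^{-v}\,v\cdot\nabla\phi.$$
In particular, $\|\eta^v\|_{\alpha-1}\le C$ and $\eta^v=O(\delta^{\alpha-1})$.

**3. Normalization.** Dividing by $1+\delta\sum_w\eta^w$ gives $R[\phi]^v=\kappa^{-v}+\delta\zeta^v$, where
$$\zeta^v=\eta^v-\kappa^{-v}\sum_w\eta^w+O(\delta^{2\alpha-1}).$$
Lemma 2.3 bounds $\|\zeta^v\|_{\alpha-1}$. Since $\kappa$ is centred, $\sum_vv\zeta^v\equiv\sum_vv\eta^v\equiv-b+\operatorname{div}a+a\nabla\phi$. ∎

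### 3.3 Absence of a reverse SDE

The drift $\beta[\log p_t]$ may be unlimited. The next result shows that it cannot in general be replaced by an ordinary drift. Its proof uses the relation between backward integrals and quadratic covariation, as in [12].

**Proposition 3.5.** For every $\alpha\in(1/2,1)$ there is a uniform walk in dimension two, with $b=0$ and $X_0=0$, whose reversed standard part is not a semimartingale on any time interval.

*Proof.* Let $g(x)=c_*\sum_{k\ge0}2^{-k\alpha}\cos(2^kx)$, with $c_*>0$ so small that $|g|\le1/4$. Put
$$\kappa^0=\tfrac58,\qquad\kappa^{\pm e_j}=\tfrac1{16},\qquad\kappa^{\pm(1,1)}=\tfrac{1+2g(x_1)}{32},\qquad\kappa^{\pm(1,-1)}=\tfrac{1-2g(x_1)}{32}.$$
The standard part $(B,Z)$ is a continuous martingale with $d\langle B\rangle=d\langle Z\rangle=dt/4$ and $d\langle B,Z\rangle=g(B)\,dt/4$.

Suppose its reversal is a semimartingale on an interval $I$, and consider Riemann sums of $\sin(2^jB)\,dZ$ over $I$. The left-point sums are bounded in $L^2$. The right-point sums are elementary stochastic integrals for the reversed process, with integrands bounded by one. They are therefore bounded in probability, uniformly in $j$ and the partition. As the partition is refined, the difference of the two sums tends in probability to
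$$J_j=2^{j-2}\int_I\cos(2^jB_t)\,g(B_t)\,dt.$$
So $(J_j)$ is bounded in probability.

On the other hand, $\cos(2^jx)g(x)$ equals $c_*2^{-j\alpha}/2$ plus cosines of frequency at least $2^{j-1}$, whose coefficients have a bounded sum. Moreover $\mathbb E|\int_Ie^{i\mu B_t}dt|^2\le16/\mu^2$. Thus $J_j-c_*2^{j(1-\alpha)}|I|/8$ is bounded in $L^2$, a contradiction. ∎

## 4. Generative modeling with Hölder noise

### 4.1 Score estimation and excess risk

At the edge of the range of the walk, $\nabla\log P_t(\cdot|x_0)$ can equal $-\infty$. We therefore truncate each coordinate to $[-1/\delta,1/\delta]$ and denote this operation by $\operatorname{clip}$. With this convention, the DSM objective of [18] and its minimizer over all internal fields are
$$\mathcal I_\tau(\theta)=\tfrac12\sum_{t\ge\tau}h\,\mathbb E\big|s_\theta(t,X_t)-\operatorname{clip}\nabla\log P_t(X_t|X_0)\big|^2,$$
$$s_{\rm opt}(t,y)=\mathbb E\big[\operatorname{clip}\nabla\log P_t(X_t|X_0)\,\big|\,X_t=y\big].$$
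By orthogonality, as in [28] and [18, Lemma 5.3], the *excess risk* is
$$\mathcal E_\tau:=\mathcal I_\tau(\theta)-\min\mathcal I_\tau=\tfrac12\sum_{t\ge\tau}h\,\mathbb E|s_\theta-s_{\rm opt}|^2(t,X_t).$$

The condition $\mathcal E_\tau\approx0$ is much weaker than the condition $\mathcal I_\tau(\theta)\approx0$ of [18]. For Brownian noising, for example, the continuum minimum is $\frac12\int_\tau^1t^{-2}\,\mathbb E|X_0-\mathbb E(X_0|X_t)|^2dt$. This vanishes only when the data law is a point mass.

**Theorem 4.1 (Score Equivalence).** Under Assumption 2.2, for appreciable $t$, limited $y$ and standard $\epsilon>0$,
$$|s_{\rm opt}(t,y)-\nabla\log p_t(y)|\le\delta^{2\alpha-1-\epsilon}.$$
Consequently, if $\mathcal E_\tau\approx0$ for every appreciable $\tau$, then
$$\sum_{t\ge\tau}h\,\mathbb E\big[\mathbf 1_{|X_t|\le L}\,|s_\theta-\nabla\log p_t|^2(t,X_t)\big]\approx0\quad\text{for all appreciable }\tau\text{ and standard }L.\tag{4.1}$$

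*Proof.* **1. An algebraic estimate.** Fix $t,y,j$, and write $P=P_t(y|x_0)$ and $P'=P_t(y+\delta e_j|x_0)$. Suppose there are $\vartheta\approx0$ and numbers $w(x_0)>0$ such that
$$|P'-P|\le\vartheta\big(P+\delta^6w(x_0)\big)\ \text{ for all }x_0,\qquad p_t(y)\ge\delta^3\sum_{x_0}q(x_0)w(x_0).\tag{4.2}$$
We claim that
$$\delta P\operatorname{clip}\nabla_j\log P=P'-P+O\big(\vartheta^2P+\delta^6w(x_0)\big),$$
with the left side read as zero if $P=0$. If $P\ge\delta^6w(x_0)$, then $|P'/P-1|\le2\vartheta$ and we expand the logarithm. Otherwise the left side and $P'-P$ are both $O(\delta^6w(x_0))$.

Summing against $q$ and dividing by $\delta p_t(y)$ gives $s_{{\rm opt},j}=\nabla_jp_t/p_t+O(\vartheta^2/\delta+\delta^2)$. By (4.2) we also have $|\delta\nabla_jp_t/p_t|\le2\vartheta$. Hence
$$|s_{{\rm opt},j}(t,y)-\nabla_j\log p_t(y)|\le C(\vartheta^2/\delta+\delta^2).\tag{4.3}$$

**2. Verification.** Let $w_t$ be the evolution of the constant $1$ under a localized kernel. By Theorem 3.2 and Corollary 2.6, $P_t(\cdot|x_0)+\delta^6w_t$ is a solution lying between $c\delta^6$ and $C$ in a cylinder of appreciable radius at $(t,y)$. Lemma 3.3 and the bound $|\delta\nabla w_t|\le C\delta^\alpha w_t$ give the first part of (4.2), with $w(x_0)=w_t(y)$ and $\vartheta=C\delta^{\alpha(1-\epsilon)}$. Theorem 3.2 gives the second part. Since $\epsilon$ is arbitrary, (4.3) proves the theorem. ∎

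### 4.2 Sampling dynamics and convergence

The field $s_\theta$ is defined only on $\mathbb G$, so we realize the recursion of [18, Definition 4.2] as a grid walk.

**Definition 4.2 (Hyperfinite Sampler).** Let $s_\theta$ be any internal field, and put $\hat\beta=-b+as_\theta+\operatorname{div}a$. A *sampling kernel* is a kernel $Q$ such that, on each ball of standard radius about the origin, there are standard $c_0,C_0>0$ with
$$\big|Q^v-\nu^v(1+\delta\,v^\top a^{-1}\hat\beta)\big|\le C_0\,\nu^v\delta^2|\hat\beta|^2\quad\text{wherever }\delta|\hat\beta|\le c_0.$$
The sampler $Y$ moves from $Y_s$ to $Y_s+\delta v$ with probability $Q_t^v(Y_s)$, where $t=1-s-h$. It is *uniform* if $\nu$ is uniform and one pair $c_0,C_0$ serves on all of $\mathbb G$.

Thus the step that undoes the forward step from $t$ to $t+h$ carries the label $t$. The definition includes the linear tilt, whose mean increment is exactly $h\hat\beta$. It also includes the exponential tilt $Q^v\propto\nu^v\exp(\delta v^\top a^{-1}\hat\beta)$. Nothing is required where $\delta|\hat\beta|>c_0$.

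**Lemma 4.3 (Change of Kernel).** Let $\bar Y$ be a walk on $[0,1-\tau]$, labelled in the same way, and let $\mathcal G$ be an internal set of sites $(t,y)$. Suppose that on $\mathcal G$ the constants of Definitions 2.1 and 4.2 are fixed, the kernel of $\bar Y$ is $Q[\phi]$, and $\delta|\beta[\phi]|\le\vartheta\approx0$. Put
$$J=\sum_{\tau\le t<1}h\,\mathbb E\big[(\mathbf 1_{\mathcal G}|s_\theta-\nabla\phi|^2)(t,\bar Y_{1-t-h})\big].$$
Then the paths on $[0,1-\tau]$ satisfy
$$\mathrm{TV}(Y,\bar Y)\le\mathrm{TV}(Y_0,\bar Y_0)+\mathbb P(\text{a step of }\bar Y\text{ starts outside }\mathcal G)+C\sqrt J+C\vartheta^2/\delta.$$

*Proof.* We may assume that the initial laws agree and that $J\le1$. Let $e=s_\theta-\nabla\phi$, so that $\hat\beta=\beta[\phi]+ae$. Let $\mathcal G'=\mathcal G\cap\{\delta|e|\le c\}$ with $c$ small. By Markov's inequality and a union bound, $\bar Y$ meets $\mathcal G\setminus\mathcal G'$ with probability at most $CJ$.

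On $\mathcal G'$ we have $Q^v\ge\nu^v/2$ and $|Q^v-Q[\phi]^v|\le C\nu^v(\delta|e|+\vartheta^2)$. Bounding relative entropy by the $\chi^2$ divergence gives
$$D_{\rm KL}(Q[\phi]\,\|\,Q)\le Ch\,(|e|^2+\vartheta^4/\delta^2).$$

Let $Y'$ use $Q$ on $\mathcal G'$ and the kernel of $\bar Y$ elsewhere. The chain rule and Pinsker's inequality give $\mathrm{TV}(\bar Y,Y')\le C\sqrt J+C\vartheta^2/\delta$. Finally, $Y'$ and $Y$ can be coupled until they leave $\mathcal G'$. Hence $\mathrm{TV}(Y',Y)\le\mathbb P(\bar Y\text{ leaves }\mathcal G')+\mathrm{TV}(\bar Y,Y')$. ∎

**Theorem 4.4 (Generative Convergence for $\alpha>1/2$).** Let Assumption 2.2 hold, and let $Y$ be a sampler with $\mathrm{TV}(Y_0,X_1)\approx0$. Suppose that $s_\theta$ satisfies (4.1), as it does when $\mathcal E_\tau\approx0$ for every appreciable $\tau$. Then:

1. $\mathrm{TV}(Y_{1-t},X_t)\approx0$ for every appreciable $t$.
2. Almost surely, $Y$ is limited and $S$-continuous on $[0,1-\tau]$ for every appreciable $\tau$. The process $({}^\circ Y_s)_{0\le s<1}$ has the law of $({}^\circ X_{1-s})_{0\le s<1}$.
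3. The limit $\lim_{s\uparrow1}{}^\circ Y_s$ exists almost surely and has the data law ${}^\circ q$.

*Proof.* **1. Localization.** Fix an appreciable $\tau$. For standard $L$ let $\Lambda_L=\{|y|_\infty\le L\}$, and let $\varepsilon_L$ be the Loeb probability that $X$ leaves $\Lambda_{L-1}$. Then $\varepsilon_L\to0$. Take $L$ with $\varepsilon_L<1/2$.

Localize $\kappa,\chi,\nu$ and $\log p_t$ to $\Lambda_{L+1}$, and call the last function $\phi_t$. By Theorem 3.2, $[\phi_t]_\alpha\le C$ for $t\ge\tau$. Let $\bar X$ and $\bar Y$ be the reverse-time walks with kernels $R[\phi]$ and $Q[\phi]$ built from the localized data. Start both from the density $f_0\propto\psi p_1$, where $\psi$ is a standard Lipschitz function between the indicators of $\Lambda_L$ and $\Lambda_{L+1}$.

On paths that stay in $\Lambda_L$, the law of $\bar X$ dominates that of $X_{1-\cdot}$. Hence
$${}^\circ\mathrm{TV}(\bar X,X_{1-\cdot})\le\varepsilon_L.\tag{4.4}$$

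**2. Finite-dimensional laws.** Take $W=e^{-|x|}$, so that $\|f_0\|_{\alpha,W}\le C$. By Theorem 3.4 and Propositions 2.4 and 2.5, the densities of $\bar X_s$ and $\bar Y_s$ are at most $CW$ and differ by at most $C\delta^{2\alpha-1}W$. In particular, $\mathrm{TV}(\bar X_s,\bar Y_s)\approx0$.

Let $\varphi_1,\dots,\varphi_n$ be standard bounded Lipschitz functions. The expectation of $\prod_i\varphi_i(\bar Y_{s_i})$ is the mass obtained from $f_0$ by alternately evolving and multiplying by the $\varphi_i$. Both operations are bounded in $\|\cdot\|_{\alpha,W}$ and in $L^1$. Replacing $Q[\phi]$ by $R[\phi]$ on one time interval at a time therefore changes this mass by $O(\delta^{2\alpha-1})$.

**3. $S$-continuity.** Let $Z$ be $\bar X$ or $\bar Y$. Fix $s<s'$ and put $\ell=\sqrt{s'-s}$. Partition the grid into cubes of side $\ell$, with a point $x_k$ in the $k$th cube. On that cube, the density of $Z_s$ is at most $CW(x_k)e^{-|x-x_k|/\ell}$.

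Zoom by $\ell$ and apply Proposition 2.4 with this exponential as both weight and initial datum. The contribution of the $k$th cube to the density at time $s'$ obeys the same bound, with a larger $C$. Thus
$$\mathbb E|Z_{s'}-Z_s|^4\le C\sum_kW(x_k)\,\ell^{d+4}\le C(s'-s)^2.$$
By the hyperfinite Kolmogorov criterion [1, 16], this bound implies that $Z$ is almost surely $S$-continuous. With Step 2, it follows that ${}^\circ\bar X$ and ${}^\circ\bar Y$ have the same law on continuous paths. By (4.4), $\bar Y$ therefore leaves $\Lambda_L$ with Loeb probability at most $2\varepsilon_L$.

**4. The learned score.** Apply Lemma 4.3 with $\mathcal G=[\tau,1]\times\Lambda_L$ and $\vartheta=C\delta^\alpha$. On $\mathcal G$ the density of $\bar Y$ is bounded and $p_t\ge c$. So $J\approx0$ by (4.1), and
$${}^\circ\mathrm{TV}(Y,\bar Y)\le3\varepsilon_L.$$
Combine this with (4.4) and Steps 2 and 3, and let $L\to\infty$. This proves claims 1 and 2. Claim 3 follows from claim 2 because ${}^\circ X$ is continuous at time $0$. ∎

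The proof of [18, Theorem 4.3] identifies ${}^\circ Y$ through the martingale problem of the reverse SDE. Proposition 3.5 rules out that route here. The direct comparison of the two walks in Steps 2 and 3 takes its place.

## 5. Total variation rate for arbitrary data

Alongside $\mathcal E_\tau$ we use the explicit score error
$$\mathcal E'_\tau=\tfrac12\sum_{t\ge\tau}h\,\mathbb E|s_\theta-\operatorname{clip}\nabla\log p_t|^2(t,X_t).$$

**Theorem 5.1 (Convergence Rate).** Let the walk and the sampler be uniform.

(a) For every internal data law $q$, appreciable $\tau$ and standard $\epsilon>0$,
$$\mathrm{TV}(Y_{1-\tau},X_\tau)\le\mathrm{TV}(Y_0,X_1)+C\min(\mathcal E_\tau,\mathcal E_\tau')^{1/2}+C\delta^{2\alpha-1-\epsilon}.$$

(b) If $[\log p_0]_\alpha\le M$, then
$$\mathrm{TV}(Y_1,X_0)\le\mathrm{TV}(Y_0,X_1)+C(\mathcal E_0')^{1/2}+C\delta^{2\alpha-1}.$$

The constant $C$ depends only on $d,\mathcal V,\alpha,M,c_0,C_0$.

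*Proof.* We prove (a) with $3\epsilon$ in place of $\epsilon$, assuming that $3\epsilon<2\alpha-1$. Put $\ell=\delta^\epsilon$ and $\vartheta=C(\delta/\ell)^\alpha$.

**1. An infinitesimal envelope.** Let $w_t(\cdot|x_0)$ be the forward evolution of $e^{-|\cdot-x_0|}$, and set
$$w_t=\sum_{x_0}q(x_0)w_t(\cdot|x_0),\qquad\tilde p_t=p_t+\delta^6w_t.$$
The mass of $w_t$ is at most $C$. By Corollary 2.6, $w_t(y|x_0)$ is comparable to $e^{-|y-x_0|}$ and has a Hölder logarithm.

For bounded $\lambda$, one forward step multiplies $\mathbb Ee^{\lambda\cdot X}$ by at most $1+Ch$. Hence $\mathbb E[e^{|X_t-x_0|}\mid X_0=x_0]\le C$. Lemma 3.1(b) now gives $P_t(y|x_0)\le C_\tau e^{-|y-x_0|}$ for $t\ge\tau/2$.

Consequently Lemma 3.3 applies, with $m=7$, to $P_t(\cdot|x_0)+\delta^6w_t(\cdot|x_0)$ and to $\tilde p_t$ at every site with $t\ge\tau$. In particular, (4.2) holds with $w(x_0)=w_t(y|x_0)$ on the set
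$$\mathcal G=\{(t,y):t\ge\tau,\ p_t(y)\ge\delta^3w_t(y)\}.$$

**2. Comparison on short windows.** Let $\phi=\log\tilde p$, and let $\bar Y$ have kernel $Q[\phi]$ and initial density $p_1$. After zooming by $\ell$ we have $[\phi_t]_\alpha\le C$, so Theorem 3.4 applies. Also $\delta|\beta[\phi]|\le\vartheta$.

Let $\tau\le t'<t\le t'+\ell^2$. The kernels $R[\phi]$ carry $\tilde p_t$ exactly to $\tilde p_{t'}$, and $\tilde p_t\le2\tilde p_{t'}$ by Lemma 3.3. Apply Proposition 2.5 in the zoomed variables, with $W=\tilde p_t$. It shows that the kernels $Q[\phi]$ carry $\tilde p_t$ to a function at most $(1+C(\delta/\ell)^{2\alpha-1})\tilde p_{t'}$.

The evolution preserves order, $p_1\le\tilde p_1$, and $O(\ell^{-2})$ windows cover $[\tau,1]$. So the density of $\bar Y_{1-t}$ is at most $(1+C\delta^{2\alpha-1-3\epsilon})\tilde p_t$. Integrating its excess over $p_t$ yields
$$\mathrm{TV}(\bar Y_{1-\tau},X_\tau)\le C\delta^{2\alpha-1-3\epsilon}.$$

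**3. The learned score.** The step of $\bar Y$ labelled $t$ starts from a density at most $C\tilde p_t$. This is at most $Cp_t$ on $\mathcal G$ and at most $C\delta^3w_t$ off $\mathcal G$. A union bound over the at most $\delta^{-2}$ steps shows that $\bar Y$ leaves $\mathcal G$ with probability $O(\delta)$.

At sites of $\mathcal G$ and their spatial neighbours, $\delta^6w_t/\tilde p_t=O(\delta^3)$. Thus $\nabla\phi=\nabla\log p_t+O(\delta^2)$ on $\mathcal G$, and the truncation of $\nabla\log p_t$ is inactive there. Together with (4.3), this gives
$$\sqrt J\le C\min(\mathcal E_\tau,\mathcal E_\tau')^{1/2}+C\vartheta^2/\delta.$$
Since $\vartheta^2/\delta\le C\delta^{2\alpha-1-2\epsilon}$, Lemma 4.3 proves (a).

**4. The whole timeline.** In case (b), Corollary 2.6 gives $[\log p_t]_\alpha\le C$ and $cp_0\le p_t\le Cp_0$ for all $t$. Take $\phi=\log p$. By Theorem 3.4 and Proposition 2.5, the density $f_s$ of $\bar Y_s$ satisfies
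$$|f_s-p_{1-s}|\le C\delta^{2\alpha-1}p_{1-s}\qquad(0\le s\le1).\tag{5.1}$$
Now apply Lemma 4.3 with $\tau=0$, $\vartheta=C\delta^\alpha$, and $\mathcal G$ the set of all sites. ∎

*Remark.* The theorem holds with one constant for every infinite $N$ and all internal data. By underspill and transfer, it also holds for ordinary lattice walks with any finite number $N\ge N_0$ of steps. Here $N_0$ depends on $\tau$, $\epsilon$ and the listed parameters, but not on the data law or the learned score.

## 6. Sharpness of the exponent one half

The first example uses a Takagi-type coefficient; see [25] for the quadratic variation of such functions.

**Theorem 6.1 (Lower Bound with the Exact Score).** Let $1/2\le\alpha<1$ and $d=1$. There are an infinitesimal mesh and a uniform walk satisfying Assumption 2.2, with standard time-independent $\alpha$-Hölder coefficients and $[\log p_0]_\alpha\le C$, for which the following holds. The sampler with kernel $Q[\log p]$ and initial density $p_1$ satisfies
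$$\mathrm{TV}(Y_s,X_{1-s})\ge c\,\delta^{2\alpha-1}\qquad(1/2\le s\le1).$$
If $\alpha=1/2$, then $Y$ is almost surely $S$-continuous and ${}^\circ Y_1$ does not have law ${}^\circ q$.

*Proof.* **1. Coefficients.** Take an even integer $n$ with $n^{1-\alpha}\ge3$, and let $\delta=n^{-k}$ with $k$ infinite. Put
$$a(x)=\tfrac12+c_*\sum_{j\ge0}n^{-j\alpha}\operatorname{dist}(n^jx,2\mathbb Z),\qquad b(x)=-\big(1+\tfrac12a(x)\big)\tanh x,$$
where $c_*>0$ is so small that $a\le3/4$. Both functions are $\alpha$-Hölder. Let $K^{\pm1}=(a\pm\delta b)/2$ and $K^0=1-a$, and take $\nu=\kappa$ with $\kappa^{\pm1}=a/2$.

On the grid, the terms of the series with $j>k$ vanish. Across one edge, the term $j=k$ changes by $\pm\delta^\alpha$, and the terms with $j<k$ change by at most $\delta^\alpha/2$ in total. So $r:=T_1a/a$ satisfies $c\delta^\alpha\le|r-1|\le C\delta^\alpha$ at every site.

**2. A spurious drift.** Let $p_0=p$ be the reversible density, determined by $pK^1=T_1(pK^{-1})$. Then $p_t=p$ for all $t$, $p$ is even, and
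$$\nabla\log p=-\nabla\log a+2b/a+O(\delta^\alpha).$$
It follows that $[\log p]_\alpha\le C$ and $p\le Ce^{-3|x|}$. The sampler has $Q^{\pm1}=(a\pm\delta\hat\beta)/2$, where
$$\hat\beta=b+\rho+O(\delta^\alpha),\qquad\rho=\nabla a-a\nabla\log a=\frac a\delta(r-1-\log r).$$
By Step 1, $c\delta^{2\alpha-1}\le\rho\le C\delta^{2\alpha-1}$.

**3. An eigenfunction.** The choice of $b$ gives $\frac a2\sinh+b\cosh=-\sinh$. Therefore
$$\mathbb E[\sinh Y_{s+h}\mid Y_s=y]=(1-h)\sinh y+h\big(\rho(y)+O(\delta^\alpha)\big)\cosh y\ge(1-h)\sinh y+ch\,\delta^{2\alpha-1}.$$
Since $\mathbb E\sinh Y_0=0$, we obtain $\mathbb E\sinh Y_s\ge c\delta^{2\alpha-1}$ for $s\ge1/2$. In contrast, $\mathbb E\sinh X_{1-s}=0$.

**4. Truncation.** The region $|y|>L$ contributes at most $Ce^{-L}\delta^{2\alpha-1}$ to the difference of these two expectations. For $\alpha>1/2$ this follows from (5.1). For $\alpha=1/2$ it follows from $\mathbb Ee^{2|Y_s|}\le C$, which holds because $\hat\beta$ is then bounded. Choosing a large standard $L$ gives the bound on total variation.

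When $\alpha=1/2$, the bounded drift also makes $Y$ almost surely $S$-continuous, and the moment bound makes $\sinh Y_1$ $S$-integrable. So $\mathbb E\sinh{}^\circ Y_1>0$, whereas ${}^\circ q$ is symmetric. ∎

This example exploits the failure of the chain rule for grid derivatives. The obstruction persists when the formula for $\hat\beta$ is replaced by the exact backward mean. In the next example the kernel depends on the mesh, as Assumption 2.2 allows.

**Theorem 6.2 (Failure with the Exact Backward Mean).** Let $\alpha=1/2$ and $d=1$. There is a uniform walk satisfying Assumption 2.2 with the following property. Let $\delta m(y)=\mathbb E[X_t-X_{t+h}\mid X_{t+h}=y]$, and let $Y$ have initial density $p_1$ and kernel $Q^v=\kappa^{-v}(1+vm/a)$. Then $Y$ has mean increment exactly $\delta m$, but ${}^\circ Y_1$ does not have law ${}^\circ q$.

*Proof.* **1. A stationary walk.** Let $\sigma(x)=(-1)^{x/\delta}$, $\omega=\frac18+\sqrt\delta\,\sigma$ and $g=1/\cosh$. Put
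$$K^2=\omega,\qquad K^1=\tfrac14-\omega,\qquad K^{-1}=\frac{\frac14T_{-1}g+\omega\,T_{-2}g}g,$$
with the remaining mass at $0$. Let $\kappa$ be given by the same formulas with $g=1$. It is a uniform noise kernel of exponent $1/2$, with $K-\kappa=O(\delta)$ and $a=1+4\sqrt\delta\,\sigma$.

Under the density proportional to $g$, the flux across the edge $(x,x+\delta)$ is proportional to $\frac14g(x)+\omega(x+\delta)g(x-\delta)$ in each direction. So this density is stationary, and we take it as $p_0$.

**2. The backward mean.** With $\omega'=\frac18-\sqrt\delta\,\sigma$, Bayes' rule gives
$$m=-2\omega\frac{T_{-2}g}g+\big(2\omega'-\tfrac14\big)\frac{T_{-1}g}g+\tfrac14=-4\sqrt\delta\,\sigma-\tfrac\delta2\tanh y+O(\delta^{3/2}).$$
The sampler changes parity with probability
$$Q^1+Q^{-1}=\tfrac12+2\omega m/a=\tfrac12-\sqrt\delta\,\sigma+O(\delta).$$
Hence $\mathbb E[\sigma(Y_{s+h})\mid Y_s]=2\sqrt\delta+O(\delta)$.

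**3. The limit.** Put $Z=Y-4\delta^{3/2}\sigma(Y)$. By Step 2, an increment of $Z$ has conditional mean $h(-\frac12\tanh Y-8+O(\sqrt\delta))$ and conditional second moment $h(1+O(\sqrt\delta))$. Its size is $O(\delta)$. So ${}^\circ Y={}^\circ Z$ solves
$$d\,{}^\circ Y=\big(-\tfrac12\tanh{}^\circ Y-8\big)ds+dB$$
with initial law ${}^\circ q$. That law is stationary for the same equation without the term $-8$. Driving both equations with the same initial point and Brownian motion shows that ${}^\circ Y_1$ has a strictly smaller mean than ${}^\circ q$. ∎

The threshold concerns samplers specified by a drift and a diffusion matrix, which is the type considered in [18, 27]. The full Bayes kernel $R[\log p_t]$, which discrete diffusion models approximate [21], reverses any walk exactly.

## 7. Conclusion and Outlook

On the Hölder scale of Definition 2.1, generative convergence of the hyperfinite sampler holds for all walks exactly when $\alpha>1/2$. It needs no reverse Itô equation and no continuity of the learned score. For $1/2<\alpha<1$, the optimal exponent of the time step in the total variation error is $\alpha-1/2$.

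Two questions remain open here.

1. **Dependence on the dimension:** We have not tracked how the constants depend on $d$. Our results do not improve the dimension-explicit rates known for additive Gaussian noise [4, 20].
2. **The endpoint for arbitrary data:** We do not know whether the factor $\delta^{-\epsilon}$ in Theorem 5.1(a) can be removed.

## Appendix A. Proofs of the grid estimates

Throughout this appendix the mesh $\delta\in(0,1]$ is real and $h=\delta^2$.

### A.1 Proof of Lemma 2.3

Let $\ell_k=2^{-k}\ell$ for $0\le k\le n$, where $\delta\le\ell_n<2\delta$. Write $\zeta=\operatorname{div}A_k+B_k$ with $A_k=O(\ell_k^\alpha)$ and $B_k=O(\ell_k^{\alpha-1})$. Put $A_{n+1}=0$ and $B_{n+1}=\zeta$, which is $O(\delta^{\alpha-1})$ by (2.2). Then $E_k=A_k-A_{k+1}$ satisfies
$$\zeta=B_0+\sum_{k=0}^n\operatorname{div}E_k,\qquad E_k=O(\ell_k^\alpha),\qquad\operatorname{div}E_k=B_{k+1}-B_k=O(\ell_k^{\alpha-1}).$$

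Let $f_k$ be the average of $f$ over cubes of half-side $\ell_k$. Then
$$|f_k|_W\le C|f|_W,\qquad|f-f_k|_W+\ell_k|\nabla f_k|_W\le C\ell_k^\gamma\|f\|_{\gamma,W}.$$
The product rule gives
$$\big|f\operatorname{div}E_k-\operatorname{div}(f_kE_k)\big|_W\le C\ell_k^{\alpha+\gamma-1}\|f\|_{\gamma,W}.$$
Take $A=\sum_kf_kE_k$ in the definition of $N_\ell(\zeta f)$ and sum the geometric series. ∎

### A.2 Proof of Proposition 2.4

**1. The frozen kernel.** For $s<t$ put $\rho=\sqrt{t-s}\in[\delta,1]$. The operator $G=G^x_{s+h,t}$ is convolution with a probability mass function $g$. We claim that for every fixed $A>0$,
$$\sum_z|\nabla^kg(z)|\,e^{A|z|/\rho}\le C\rho^{-k}\qquad(0\le k\le3).\tag{A.1}$$

To see this, work in lattice units, where $g$ is the law of a sum of $\rho^2-1$ independent steps. Each step $v$ is bounded and centred, and takes each of the values $0,e_1,\dots,e_d$ with probability at least $1/M$. Hence
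$$|\mathbb Ee^{(\lambda+i\xi)\cdot v}|\le e^{C|\lambda|^2-c|\xi|^2}\qquad(|\lambda|\le A+1,\ \xi\in[-\pi,\pi]^d).$$
Apply Fourier inversion to $e^{\lambda\cdot z}\nabla^kg(z)$, with $\lambda$ in the direction of $z$ and $|\lambda|=(A+1)/\rho$. The differences contribute a factor at most $C(|\xi|+|\lambda|)^k$. This gives $|\nabla^kg(z)|\le C\rho^{-d-k}e^{-(A+1)|z|/\rho}$, and (A.1) follows.

**2. Duhamel's formula.** Fix $x$. The vector $(\kappa^v-\kappa^v(x))_v$ annihilates affine functions of $v$, and $\sum_v\zeta^v=0$. So (2.1) yields
$$f_t=G^x_{0,t}f_0+\sum_{s<t}h\,I_s,$$
$$I_s=G^x_{s+h,t}\Big[\sum_v\mathcal D^2\big((\kappa_s^v-\kappa_s^v(x))f_s\big)+\sum_v\mathcal D^1(\zeta_s^vf_s)+\operatorname{div}F_s+H_s\Big].$$
By (A.1), $\|G^x_{0,t}f_0\|_{\gamma,W}\le CD$.

**3. Bounds on the summands.** Assume $D<\infty$ and restrict to $t\le t_0\le1$. Let $U_0$ and $U_\gamma$ be the maxima of $|f_t|_W$ and $\|f_t\|_{\gamma,W}$ over this interval. They are finite because there are finitely many steps. Put $\Theta=D+U_0+t_0^{\alpha/2}U_\gamma$.

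Let $|y-x|\le C\rho$ and $k\in\{0,1\}$. By (A.1), the first sum contributes at most $CW(x)\rho^{\alpha-2-k}U_0$ to $|\nabla^kI_s(y)|$. Also by (A.1), every $\eta$ satisfies
$$|\nabla^{k+1}G\eta|_W\le C\rho^{-2-k}N_\rho(\eta).$$
The second sum is present only when $\gamma=\alpha$, and then Lemma 2.3 gives $N_\rho(\zeta^vf_s)\le C(\rho^\alpha U_0+\rho^{2\alpha}U_\gamma)$. The terms with $F$ and $H$ contribute at most $CW(x)\rho^{\gamma-2-k}D$. Altogether,
$$|\nabla^kI_s(y)|\le CW(x)\,\rho^{\gamma-2-k}\,\Theta\qquad(|y-x|\le C\rho,\ k=0,1).\tag{A.2}$$

Next suppose that $\rho\le\ell:=|y-x|\le1$. In the first sum write
$$\kappa-\kappa(x)=(\kappa-\kappa(y))+(\kappa(y)-\kappa(x)).$$
The first piece is estimated as before. Since $\mathcal D^2$ annihilates constants, $|G\mathcal D^2f_s|_W\le C\rho^{\gamma-2}U_\gamma$. Therefore
$$|I_s(y)|\le CW(x)\,\rho^{\gamma-2}(\Theta+\ell^\alpha U_\gamma).\tag{A.3}$$

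**4. Absorption.** For $\ell\ge\delta$ we have
$$\sum_{\rho\le\ell}h\rho^{\gamma-2}\le C\ell^\gamma,\qquad\sum_{\rho>\ell}h\rho^{\gamma-3}\le C\ell^{\gamma-1}.$$
Summing (A.2) at $y=x$ gives $U_0\le CD+Ct_0^{\gamma/2}U_\gamma$.

To estimate $f_t(y)-f_t(x)$, use (A.3) and (A.2) with $k=0$ when $\rho\le\ell$. When $\rho>\ell$, use (A.2) with $k=1$ along a lattice path from $x$ to $y$. The result is
$$|f_t(y)-f_t(x)|\le CW(x)\,\ell^\gamma(\Theta+\ell^\alpha U_\gamma).$$
Apply this for $\ell\le\ell_0$, and the trivial bound $CW(x)U_0$ for $\ell>\ell_0$. Then
$$U_\gamma\le C\ell_0^{-\gamma}(D+U_0)+C(t_0^{\alpha/2}+\ell_0^\alpha)U_\gamma.$$
Choosing first $\ell_0$ and then $t_0$ small gives $U_\gamma\le CD$. If $h\le t_0$, a bounded number of restarts proves the first bound in (2.3). If $h>t_0$, that bound is trivial, because $\delta$ is bounded below and the number of steps is bounded.

**5. The remaining claims.** Restart Duhamel's formula at time $s$ and use (A.2) with $t_0=1$. This gives
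$$|f_t(x)-G^x_{s,t}f_s(x)|\le CDW(x)(t-s)^{\gamma/2}.$$
By (A.1), the same bound holds for $|G^x_{s,t}f_s(x)-f_s(x)|$. This completes (2.3).

When $F=H=0$ and $\gamma=\alpha$, Step 3 with $t_0=t$ gives
$$|I_s(x)|\le CW(x)(\rho^{\alpha-2}U_0+\rho^{2\alpha-2}U_\alpha).$$
By (2.3), $U_0\le|f_0|_W+CDt^{\alpha/2}$ and $U_\alpha\le CD$. Summing over $s$ proves (2.4). ∎

### A.3 Proof of Proposition 2.5

Normalize $\|f_0\|_{\alpha,W}=1$, so that $\|f_t\|_{\alpha,W}\le C$ by Proposition 2.4.

**1. Consistency.** Put $\mu^v=\kappa^v-\kappa'^v$ and $\xi^v=\zeta^v-\zeta'^v$. The vector $\mu$ annihilates polynomials in $v$ of degree at most two, and $\sum_v\xi^v=0$. Newton's formula gives
$$h^{-1}(K^*-K'^*)f=\delta\sum_v\mathcal D^3(\mu^vf)+\delta\sum_v\mathcal D^2(\xi^vf)-\operatorname{div}\Big(f\sum_vv\,\xi^v\Big).$$
Both $\delta\nabla(\mu^vf)$ and $\delta\xi^vf$ are $O(\delta^\alpha W)$. The field $\sum_vv\xi^v$ is negligible. By the product rule, its product with $f$ is the divergence of an $O(\delta^\alpha W)$ field plus an $O(\delta^{2\alpha-1}W)$ field. Hence $e=f-f'$ satisfies $e_0=0$ and
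$$e_{t+h}=K_t'^*e_t+h\operatorname{div}(\operatorname{div}A_t+B_t),\qquad|A_t|_W\le C\delta^\alpha,\quad|B_t|_W\le C\delta^{2\alpha-1}.$$

**2. The oscillating part.** Fix $\gamma=(1-\alpha)/2$. Then $\|\operatorname{div}A_t\|_{\gamma-1,W}\le C\delta^{\alpha-\gamma}$. Let $u_0=0$ and
$$u_{t+h}=\kappa_t'^*u_t+h\operatorname{div}\operatorname{div}A_t.$$
Proposition 2.4 with $\zeta=0$ gives $\|u_t\|_{\gamma,W}\le C\delta^{\alpha-\gamma}$. Since $\alpha+\gamma<1$, Lemma 2.3 yields
$$\|\zeta_t'^vu_t\|_{\alpha-1,W}\le C\delta^{\alpha+\gamma-1}\delta^{\alpha-\gamma}=C\delta^{2\alpha-1}.$$

**3. The remainder.** The function $r=e-u$ satisfies $r_0=0$ and
$$r_{t+h}=K_t'^*r_t+h\operatorname{div}B_t+h\sum_v\mathcal D^1(\zeta_t'^vu_t).$$
Proposition 2.4 with exponent $\alpha$ gives $|r_t|_W\le C\delta^{2\alpha-1}$. Finally, $|u_t|_W\le C\delta^{\alpha-\gamma}\le C\delta^{2\alpha-1}$, and so $|e_t|_W\le C\delta^{2\alpha-1}$. ∎
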